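# THE CONVERGENCE RATE OF A LINE SEARCH FILTER SEQUENTIAL ADAPTIVE CUBIC REGULARISATION ALGORITHM AT NON-ISOLATED MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search filter sequential adaptive cubic regularisation algorithm (LsFSARC) of Pei, Wang, Song, Gao and Zhu converges globally with reduced Hessians that are only semidefinite. In this paper, we determine its speed when the reduced Hessian is singular because the minimizers form a manifold. We assume quadratic growth and explicit conditions on the parameters. Started near a minimizer, the algorithm then takes unit steps, needs neither second-order corrections nor restoration, and reaches a KKT residual $\varepsilon$ in $O(\sqrt{\log(1/\varepsilon)})$ iterations. This bound is attained. In the computation of a three-dimensional eigenspace, the residual after $k$ iterations is $\exp(-\Theta(k^2))$ for a set of starting points of density one at every solution. On these runs, convergence is superlinear only because the regularisation parameter diverges.

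## 1. Introduction

Constrained problems with a symmetry or a redundant parametrization, such as eigenspace computations and low-rank factorizations, have whole manifolds of minimizers. The reduced Hessian is singular at such minimizers, and the classical local theory of sequential quadratic programming does not apply.

Without constraints, cubic regularisation [2] and its adaptive version ARC [3] overcome this difficulty. Yue, Zhou and So [4] proved quadratic convergence to non-isolated minimizers under an error bound. Rebjock and Boumal [5] showed that the error bound is equivalent to quadratic growth, and obtained the same rate for ARC on Riemannian manifolds. All iterates of these methods are feasible.

Pei, Wang, Song, Gao and Zhu [1] combined ARC with composite steps and a line search filter [6, 7] to obtain the infeasible method LsFSARC. They emphasize that its global convergence requires only semidefinite reduced Hessians. They leave local convergence open and note that the Maratos effect can occur. The local theories of filter methods known to us assume a positive definite reduced Hessian. Wächter and Biegler [8] use second-order corrections, and Ulbrich [9] avoids them by placing a Lagrangian in the filter.

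The tangential subproblem of LsFSARC omits the usual cross term between the normal and tangential steps. At nondegenerate minimizers, this omission is known to give two-step instead of one-step superlinear convergence [10, 11, 12]. Xiong, Gao and Absil [13] observed a related loss numerically on the Stiefel manifold and corrected the step. The sequential cubic method of Dimou and O'Neill [14] keeps the cross term and uses second-order corrections to converge quadratically.

In this paper, we ask how fast LsFSARC converges in the singular case that its global theory admits. The answer lies strictly between linear convergence and convergence of any order greater than one. Suppose that the multiplier varies along the solution manifold. A constraint violation $h_k$ then creates a projected gradient of size $h_k$ in a direction of zero curvature. The cubic subproblem with parameter $\sigma_k$ responds with a step of length about $\sqrt{h_k/\sigma_k}$, and the curvature of the constraints turns this step into a new violation of size $h_k/\sigma_k$. At the same time the model of the Lagrangian predicts an increase, so the algorithm enlarges $\sigma_k$ by a constant factor. Together these effects give $h_k=\exp(-\Theta(k^2))$.

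We prove that this rate is both guaranteed and attained, with the filter, the line search and the parameter update all taken into account. To our knowledge, this is the first superlinear convergence result for a filter method at non-isolated minimizers.

Section 2 recalls the algorithm, and Section 3 proves its local convergence. Section 4 gives the matching lower bound and examines the conditions on the parameters. Section 5 concludes.

***Notation:*** Norms are Euclidean for vectors and spectral for linear maps. Matrix-valued variables carry the Frobenius norm. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. The vector $\nabla^2c(x)[z,z]$ has components $z^T\nabla^2c_i(x)z$. A subscript $k$ indicates evaluation at $x_k$.

## 2. Line search filter sequential ARC algorithm

Consider the problem
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0. \tag{2.1}
$$
Let $g=\nabla f$, and let $A$ be the Jacobian of $c:\mathbb R^n\to\mathbb R^m$, assumed to have full row rank at the iterates. Define
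$$
P=I-A^T(AA^T)^{-1}A,\qquad \lambda=(AA^T)^{-1}Ag,\qquad \ell=f-\lambda^Tc,
$$
$$
h=\|c\|,\qquad \mathrm{Res}=\max\{\|Pg\|,h\},\qquad W=\nabla^2f-\sum_i\lambda_i\nabla^2c_i .
$$
With $\nabla\lambda$ denoting the transposed Jacobian of $\lambda$, we have
$$
\nabla\ell=g-A^T\lambda-\nabla\lambda\,c=Pg-\nabla\lambda\,c. \tag{2.2}
$$

The search direction is $d_k=n_k+t_k$. The normal step $n_k=-A_k^T(A_kA_k^T)^{-1}c_k$ is required to satisfy
$$
\|n_k\|\le\beta_1\min\{1,\beta_2\sigma_k^{-\beta_3/2}\}\,\sigma_k^{-1/2}. \tag{2.3}
$$
Given a symmetric matrix $H_k$, we take the tangential step $t_k$ to be a global solution of
$$
\min_{A_kt=0}\ g_k^Tt+\tfrac12t^TH_kt+\tfrac13\sigma_k\|t\|^3. \tag{2.4}
$$
Put $\delta_k=-g_k^Tt_k+(\nabla\lambda_k^Td_k)^Tc_k=-\nabla\ell_k^Td_k$. The change in $\ell$ is modelled by
$$
m_k(\alpha)=-\alpha\delta_k+\tfrac12\alpha^2t_k^TH_kt_k+\tfrac13\alpha^3\sigma_k\|t_k\|^3 .
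$$
The switching condition is
$$
m_k(\alpha)<0\quad\text{and}\quad(-m_k(\alpha))^\omega(\alpha\sqrt{\sigma_k})^{\omega-1}>\kappa_hh_k^\varsigma. \tag{2.5}
$$
The proofs in [1] use the factor $\alpha^{1-\omega}$ in place of $\alpha^{\omega-1}$, and everything below holds for both versions. The two acceptance tests are
$$
\ell(x_k+\alpha d_k)\le\ell_k+\mu\,m_k(\alpha), \tag{2.6}
$$
$$
h(x_k+\alpha d_k)\le(1-\gamma_h)h_k\quad\text{or}\quad\ell(x_k+\alpha d_k)\le\ell_k-\gamma_\ell h_k. \tag{2.7}
$$
To *store* $x_k$ means to add the region $\{(h,\ell):h>(1-\gamma_h)h_k,\ \ell>\ell_k-\gamma_\ell h_k\}$ to the filter. The smallest step size is
$$
\alpha_k^{\min}=\mu_\alpha\min\Big\{\gamma_h,\ \frac{\gamma_\ell h_k}{\delta_k},\ \frac{\kappa_hh_k^\phi\sigma_k^{1-\tau}}{\delta_k^\tau}\Big\}\ \text{ if }\delta_k>0,\qquad \alpha_k^{\min}=\mu_\alpha\gamma_h\ \text{ otherwise}.
$$
The constants satisfy $\beta_1,\beta_2,\kappa_h>0$; $\beta_3,\mu,\gamma_h,\gamma_\ell\in(0,1)$; $\mu_\alpha\in(0,1]$; $\omega,\tau\ge1$; and $\varsigma,\phi>2$.

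**Algorithm 2.1** (LsFSARC [1]).

- **Step 0.** Choose $x_0$, $\sigma_0\ge\sigma_{\min}>0$, $h_{\max}>h_0$, $1<\gamma_1<\gamma_2$ and $0<\omega_1\le\omega_2<1$. Set $\mathcal F_0=\{(h,\ell):h\ge h_{\max}\}$ and $k=0$.
- **Step 1.** Stop if $\mathrm{Res}_k=0$. If (2.3) fails, go to Step 4. Otherwise compute $d_k$ and set $\alpha=1$.
- **Step 2.** If $\alpha<\alpha_k^{\min}$, go to Step 4. Accept $x_{k+1}=x_k+\alpha d_k$ if its pair $(h,\ell)$ lies outside $\mathcal F_k$ and either (2.5) and (2.6) hold, or (2.5) fails and (2.7) holds. In the latter case, store $x_k$. If the point is rejected, multiply $\alpha$ by a factor in $[\omega_1,\omega_2]$ and repeat Step 2.
- **Step 3.** If $m_k(\alpha)\ge0$, choose $\sigma_{k+1}\in(\gamma_1\sigma_k,\gamma_2\sigma_k]$. Otherwise choose $\sigma_{k+1}\in[\sigma_{\min},\gamma_2\sigma_k]$. Increase $k$ and go to Step 1.
- **Step 4** (restoration). Store $x_k$, find a point $x_{k+1}$ whose pair lies outside the enlarged filter, and choose $\sigma_{k+1}\ge\sigma_{\min}$. Increase $k$ and go to Step 1.

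In [1], the second choice in Step 3 is narrowed by a ratio test. Our results hold for every choice. The bound $\sigma_k\ge\sigma_{\min}$ is also used in the analysis of [1].

By construction, $(h_k,\ell_k)\notin\mathcal F_k$, and a pair outside $\mathcal F_k$ stays outside when either coordinate is decreased. Moreover, a feasible iterate is never stored. Indeed, at a feasible nonstationary point, the optimality conditions of (2.4) [3, Theorem 3.1] give $\delta_k>0$ and
$$
m_k(\alpha)=-(\alpha-\tfrac12\alpha^2)\delta_k-\alpha^2(\tfrac12-\tfrac13\alpha)\sigma_k\|t_k\|^3<0\qquad(0<\alpha\le1).
$$
Thus (2.3) and (2.5) hold there, and $\alpha_k^{\min}=0$.

## 3. Local convergence

Let $\bar x$ be a local minimizer of (2.1) and let $f_*=f(\bar x)$. Denote by $S$ the set of feasible points near $\bar x$ at which $f=f_*$.

*Assumptions* L.

(L1) $f$ and $c$ are of class $C^4$ near $\bar x$, and $A(\bar x)$ has full row rank.

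(L2) $S$ is a $C^2$ manifold. For $y\in S$, the kernel of $P(y)W(y)P(y)$ within $\ker A(y)$ is the tangent space $T_yS$.

(L3) There is a fixed $\kappa_H$ such that $\|P_k(H_k-W_k)P_k\|\le\kappa_H\mathrm{Res}_k$ whenever $x_k$ is near $\bar x$.

(L4) $\omega<\varsigma<2\omega$, $\phi>\tau$ and $(1-\gamma_h)\sigma_{\min}>\sigma_*$. Here
$$
\sigma_*=\tfrac12\kappa_c\|\Pi_{\bar x}\nabla\lambda(\bar x)\|,\qquad \kappa_c=\max\{\|\nabla^2c(\bar x)[z,z]\|:z\in T_{\bar x}S,\ \|z\|\le1\},
$$
and $\Pi_y$ is the orthogonal projector onto $T_yS$.

Condition (L2) is the Morse–Bott condition. By [5, Section 2], under (L1) it is equivalent to quadratic growth: for some $\kappa>0$, $f(x)-f_*\ge\kappa\,\mathrm{dist}(x,S)^2$ at all feasible $x$ near $\bar x$.

By Lemma 3.1 below, (L3) holds for $H_k=W_k$ and for $H_k=\nabla^2\ell(x_k)$. It also holds when $W_k$ is shifted by the least nonnegative multiple of $I$ that makes it semidefinite on $\ker A_k$, as the global theory of [1] requires.

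The exponents $\omega=\tau=2$, $\varsigma=\phi=2.01$ satisfy (L4). The threshold $\sigma_*$ vanishes if the constraints are linear or if $\lambda$ is constant on $S$, and in particular if $\bar x$ is isolated.

Assumptions L are in force throughout this section. All parameters, including $\sigma_0$ and $h_{\max}$, are fixed.

### 3.1. Preliminary results

We study one iteration at a point $x\notin S$ near $\bar x$ and drop the index $k$. Let $y$ be the point of $S$ nearest to $x$. Put
$$
e=\|x-y\|,\qquad Q=I-P(y),\qquad B=P(y)W(y)P(y),\qquad u=P(y)(x-y),\qquad v=Q(x-y).
$$
The matrix $B$ is positive semidefinite, and $P(y)-\Pi_y$ is the projector onto its range. Its nonzero eigenvalues are at least some $\kappa_B>0$ independent of $y$. Since $x-y\perp T_yS$, the vector $u$ lies in this range. With $B^\dagger$ denoting the pseudoinverse, define
$$
a=\Pi_y\nabla\lambda(y)c(x),\qquad b=B^\dagger\nabla\lambda(y)c(x).
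$$
Both vectors are $O(h)$. Constants in $O(\cdot)$ do not depend on $x$, $H$ or $\sigma\ge\sigma_{\min}$.

**Lemma 3.1.** *We have $\nabla^2\ell(y)=B-QW(y)Q$, $\mathrm{Res}\asymp e$, and*
$$
v=O(h+e^2),\qquad \ell(x)-f_*=\tfrac12u^TBu+O(h^2+e^3), \tag{3.1}
$$
$$
P(x)\nabla\ell(x)=Bu+O(e^2),\qquad P(x)g(x)=B(u+b)+a+O(e^2). \tag{3.2}
$$

*Proof.* At $y$ we have $c=0$ and $g=A^T\lambda$, so $\nabla\ell(y)=0$. Differentiating the identity $A(g-A^T\lambda)=0$ at $y$ gives $A^T\nabla\lambda^T=QW$. Differentiating (2.2) then gives
$$
\nabla^2\ell(y)=W-QW-WQ=B-QWQ,
$$
a formula familiar from Fletcher's penalty function (see [15]).

The expansion $c(x)=A(y)v+O(e^2)$ bounds $v$. Taylor expansions of $\ell$ and $\nabla\ell$ about $y$, with $P(x)=P(y)+O(e)$, give the rest of (3.1) and the first part of (3.2). The second part follows from (2.2), because $P(y)\nabla\lambda(y)c(x)=Bb+a$. Finally, $\mathrm{Res}=O(e)$ by smoothness, while (3.1) and (3.2) give $e\le\|u\|+\|v\|=O(\mathrm{Res}+e^2)$. ∎

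The proof shows that $\nabla\lambda(y)c(x)=-W(y)n+O(eh)$. To first order, $a$ is therefore minus the component along $S$ of the omitted cross term. The next lemma describes its effect on the step. Write $t^0=\Pi_yt$ and $t^1=(P(y)-\Pi_y)t$.

**Lemma 3.2.** *The tangential step satisfies*
$$
t=t^0+t^1+O(e\|t\|),\qquad t^1=O(e),\qquad \|t\|\le\sqrt{\|a\|/\sigma}+O(e), \tag{3.3}
$$
$$
\sigma\|t\|\,t^0=-a+O(e^2+e\|t\|),\qquad u+t^1=O(h+\sigma e^2). \tag{3.4}
$$
*In particular, $d=t^0+O(e)$ and $\|d\|^2=O(h+e^2)$.*

*Proof.* By (L3), $\hat H:=P(x)HP(x)=B+O(e)$. Stationarity in (2.4) reads $(\hat H+\sigma\|t\|I)t=-P(x)g(x)$. Multiplying by $t^T$ gives $\sigma\|t\|^2=O(e+e\|t\|)$, so $t=O(\sqrt e)$. Also $Qt=(P(x)-P(y))t=O(e\|t\|)$.

Insert (3.2) into the stationarity equation. Applying $\Pi_y$ gives the first part of (3.4). Applying $P(y)-\Pi_y$ gives
$$
(B+\sigma\|t\|I)t^1=-B(u+b)+O(e^2+e\|t\|). \tag{3.5}
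$$
Hence $t^1=O(e)$ and $t=t^0+O(e)$. It follows that $\sigma\|t^0\|^2\le\|a\|+O(e^2+e\|t^0\|)$, and solving this quadratic inequality completes (3.3).

By (3.5), $u+t^1=-b+O(\sigma e\|t\|+e^2)$. Since $\sigma e\|t\|\le e\sqrt{\sigma\|a\|}+O(\sigma e^2)=O(h+\sigma e^2)$, the second part of (3.4) follows. ∎

A superscript $+$ will denote evaluation at $x^+=x+d$.

**Lemma 3.3.** *We have $\delta=-u^TBt^1+O(eh+e^3)$ and, uniformly in $\alpha\in(0,1]$,*
$$
c^+=\tfrac12\nabla^2c(y)[t^0,t^0]+O(e\|t^0\|+e^2+\|t^0\|^3), \tag{3.6}
$$
$$
e^+=O(h+\sigma e^2), \tag{3.7}
$$
$$
m(\alpha)=\alpha u^TBt^1+\tfrac12\alpha^2(t^1)^TBt^1+\tfrac13\alpha^3\sigma\|t\|^3+\alpha\,O(eh+e^3), \tag{3.8}
$$
$$
m(1)\ge\tfrac13\sigma\|t\|^3-\tfrac12u^TBu-O(eh+e^3). \tag{3.9}
$$

*Proof.* Equation (3.6) is Taylor's formula, with $c(x)+A(x)d=0$ and $d=t^0+O(e)$. Next,
$$
x^+=(y+t^0)+(u+t^1)+v+n+Qt.
$$
Since $S$ is $C^2$, we have $\mathrm{dist}(y+t^0,S)=O(\|t^0\|^2)=O(h+e^2)$. The other terms are $O(h+\sigma e^2)$, which proves (3.7).

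By (2.2), $\nabla\ell(x)^Tn=O(h^2)$. By (3.2), $\nabla\ell(x)^Tt=u^TBt^1+O(e^2\|t\|)$. Moreover, $t^THt=(t^1)^TBt^1+O(e\|t\|^2)$. All three errors are $O(eh+e^3)$, which gives the formula for $\delta$ and (3.8). Inequality (3.9) follows from $(u+t^1)^TB(u+t^1)\ge0$. ∎

### 3.2. Acceptance of the unit step

Neither $h$ nor $e$ need decrease in every iteration, so we measure progress by
$$
E=h+e^{8/7}.
$$
Put $\vartheta=\min\{1/8,(2\omega-\varsigma)/\omega\}$, and call an iteration *admissible* if $\sigma\le E^{-\vartheta}$. Below, $o(\cdot)$ refers to $x\to\bar x$, uniformly over admissible iterations. Since $h\le E$ and $e\le E^{7/8}$, admissibility implies
$$
\sigma e=o(1),\qquad \sigma e^2=o(E),\qquad \sigma h^{1/7}=o(1),\qquad \sigma^{8/7}e^{2/7}=o(1). \tag{3.10}
$$
Fix $\hat\sigma$ with $\sigma_*<\hat\sigma<(1-\gamma_h)\sigma_{\min}$, and put $\theta=\hat\sigma/\sigma_{\min}<1-\gamma_h$.

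**Lemma 3.4.** *There is a constant $C_0>0$ such that admissible iterations close enough to $\bar x$ satisfy*
$$
E^+\le V:=\theta h+C_0e^2,\qquad E^+\le\frac{\hat\sigma}{\sigma}E,\qquad e^+=O(E).
$$
*If also $m(1)<0$, then $E^+\le E^{9/8}$.*

*Proof.* Fix $\epsilon>0$. By (3.3), (3.6), Young's inequality and continuity in $y$, we have near $\bar x$
$$
h^+\le(\tfrac12\kappa_c+\epsilon)\|t^0\|^2+O(e^2),\qquad \|t^0\|^2\le(\|\Pi_{\bar x}\nabla\lambda(\bar x)\|+\epsilon)\frac h\sigma+O(e^2).
$$
By (3.7) and (3.10), $e^+=O(E)$ and
$$
(e^+)^{8/7}=O(h^{8/7}+\sigma^{8/7}e^{16/7})=o(h/\sigma)+O(e^2).
$$
For $\epsilon$ small enough, we obtain $E^+\le\sigma'h/\sigma+C_0e^2$ with some $\sigma'<\hat\sigma$. Since $e^2=o(E/\sigma)$, the first two bounds follow.

If $m(1)<0$, then (3.9) gives $\|t\|^3=O(e^2)$. Thus $h^+=O(\|d\|^2)=O(e^{4/3})=O(E^{7/6})$. Therefore $E^+=O(E^{8/7})$, which is at most $E^{9/8}$ near $\bar x$. ∎

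We next treat points whose constraint violation is small compared with their distance from $S$.

**Lemma 3.5.** *Fix $\Gamma>0$ and $\alpha_0\in(0,1]$. In an admissible iteration close enough to $\bar x$ with $h\le\Gamma e^2$, condition (2.6) holds for all $\alpha\in(0,1]$, condition (2.5) holds for all $\alpha\in[\alpha_0,1]$, and $\alpha^{\min}<\alpha_0$.*

*Proof.* Lemmas 3.1 and 3.2 and (3.10) give
$$
\|u\|=(1+o(1))e,\qquad d=t^0+t^1+O(e^2)=O(e),\qquad t^1=-u+o(e),\qquad \sigma\|t\|^3=o(e^2).
$$
Hence both $\delta$ and $d^T\nabla^2\ell(y)d$ equal $u^TBu+o(e^2)$. By (3.8) and Taylor's formula, both $m(\alpha)$ and $\ell(x+\alpha d)-\ell(x)$ equal
$$
-(\alpha-\tfrac12\alpha^2)u^TBu+\alpha\,o(e^2).
$$
This proves (2.6) and shows that $-m(\alpha)\ge\frac14\kappa_B\alpha e^2$.

For $\alpha\ge\alpha_0$, the left side of the second inequality in (2.5) is at least a positive multiple of $e^{2\omega}$. The right side is $O(e^{2\varsigma})$, and $\varsigma>\omega$. Finally, $\alpha^{\min}=O(e^{2(\phi-\tau)})=o(1)$. ∎

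Fix $\epsilon_0>0$ with $\theta+C_0\epsilon_0<1-\gamma_h$. Then
$$
e^2<\epsilon_0h\quad\Longrightarrow\quad V<(1-\gamma_h)h. \tag{3.11}
$$

**Lemma 3.6.** *In an admissible iteration close enough to $\bar x$, condition (2.3) holds. At $\alpha=1$, either (2.5) and (2.6) both hold, or (2.5) fails and $h^+\le V<(1-\gamma_h)h$.*

*Proof.* The right side of (2.3) is at least a positive multiple of $1/\sigma$, while $\sigma\|n\|=O(\sigma e)=o(1)$. For the second claim we distinguish two cases.

**Case 1** ((2.5) fails). Lemma 3.5 with $\Gamma=1/\epsilon_0$ shows that $e^2<\epsilon_0h$. The claim follows from Lemma 3.4 and (3.11).

**Case 2** ((2.5) holds). We have $-m(1)=O(e^2)$ by (3.9), and $\sigma\le e^{-8\vartheta/7}$. Thus (2.5) gives
$$
(h/e)^\varsigma=O\big(e^{\,2\omega-\varsigma-4\vartheta(\omega-1)/7}\big).
$$
The exponent is positive by the choice of $\vartheta$, so $h=o(e)$. Consequently $\|u\|=(1+o(1))e$ and $e^+=o(e)$, whence $\ell^+=f_*+o(e^2)$. By (3.1) and (3.9),
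$$
\ell^+-\ell(x)-\mu\,m(1)\le-\tfrac12(1-\mu)u^TBu+o(e^2)<0. \qquad∎
$$

It remains to show that the filter does not block these steps.

**Lemma 3.7.** *There is a neighbourhood $\mathcal U$ of $\bar x$ with the following property. Suppose that $x_K\in\mathcal U$, iteration $K$ is admissible, and*
$$
(V_K,\ f_*+V_K^{3/2})\notin\mathcal F_K. \tag{3.12}
$$
*Then every iteration $k\ge K$ is admissible, accepts the unit step and satisfies the conclusions of Lemma 3.4. Moreover, $\sum_{j\ge k}\|d_j\|=O(E_k^{1/2})$.*

*Proof.* Assume the claims for iterations $K,\dots,k-1$, and assume that iteration $k$ is admissible. Then $E_j\le\theta^{j-K}E_K$ and $\|d_j\|=O(E_j^{1/2})$, so $\|x_k-x_K\|=O(E_K^{1/2})$. If $\mathcal U$ is small enough, Lemmas 3.4 and 3.6 apply at $x_k$.

For the trial point $x^+=x_k+d_k$, Lemma 3.4 and the monotonicity of $E_j$ give
$$
h^+\le E^+\le V_j\qquad(K\le j\le k).
$$
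By (3.1), $\ell^+\le f_*+O((E^+)^{7/4})\le f_*+V_K^{3/2}$. Hence $(h^+,\ell^+)\notin\mathcal F_K$. If $x_j$ was stored for some $K\le j<k$, then (2.5) failed in iteration $j$, and $h^+\le V_j<(1-\gamma_h)h_j$. Thus $(h^+,\ell^+)\notin\mathcal F_k$. Since $\alpha_k^{\min}<1$, Lemma 3.6 shows that the unit step is accepted.

Put $\Sigma=\hat\sigma\gamma_2^{1/\vartheta}$. If $\sigma_k\ge\Sigma$, then
$$
\sigma_{k+1}E_{k+1}^\vartheta\le\gamma_2(\hat\sigma/\sigma_k)^\vartheta\,\sigma_kE_k^\vartheta\le1.
$$
If $\sigma_k<\Sigma$, then $\sigma_{k+1}E_{k+1}^\vartheta\le\gamma_2\Sigma E_K^\vartheta\le1$ for small $\mathcal U$. So iteration $k+1$ is admissible, which completes the induction. The last claim follows by summing a geometric series. ∎

### 3.3. Rate of convergence

The rate statements below concern runs that do not stop after finitely many iterations.

**Theorem 3.1.** *Suppose that Assumptions L hold and that $x_0$ is close enough to $\bar x$. Then Algorithm 2.1 always accepts the unit step and never enters restoration. The iterates converge to a point of $S$, and*
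$$
\liminf_{k\to\infty}\frac{\log(1/\mathrm{Res}_k)}{k^2}\ \ge\ \frac{\log\gamma_1}{18}. \tag{3.13}
$$
*In particular, $\mathrm{Res}_k\le\varepsilon$ after $O(\sqrt{\log(1/\varepsilon)})$ iterations. Furthermore:*

*(i) If $\sigma_{k+1}\ge\gamma_0\sigma_k$ for all $k$ and some $\gamma_0\in(0,1]$, then (3.13) holds with $2$ in place of $18$.*

*(ii) If $\lambda$ is constant on $S$, then $\liminf_{k\to\infty}2^{-k/2}\log(1/\mathrm{Res}_k)>0$.*

*Proof.* For $x_0$ near $\bar x$ we have $\sigma_0\le E_0^{-\vartheta}$ and $V_0<h_{\max}$. Lemma 3.7 therefore applies with $K=0$, and only the rates remain to be proved.

Put $L_k=\log(1/E_k)$; we may assume $L_0\ge1$. Since $\mathrm{Res}_{k+1}=O(E_k)$, it suffices to bound $L_k$ from below. By Lemma 3.4,
$$
L_{j+1}\ge L_j+\log(\sigma_j/\hat\sigma)>L_j,\qquad\text{and}\qquad L_{j+1}\ge\tfrac98L_j\ \text{ if }m_j(1)<0.
$$
Let $J$ be the number of indices $j<k$ with $m_j(1)<0$. Then $L_k\ge(9/8)^J$. Hence either $L_k\ge k^3$ or $J=O(\log k)$, and only the second case needs attention.

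The remaining indices form $J+1$ blocks of consecutive iterations, possibly empty. Let $N_i$ be the length of the block that is followed by exactly $i$ of the $J$ indices. Within a block, $\sigma_j$ grows at least by the factor $\gamma_1$ in each iteration. The block therefore adds at least $\frac12N_i(N_i-1)\log\gamma_1$ to $L_j$, and this gain is later multiplied by $(9/8)^i$. Since $\sum_i(8/9)^i\le9$, the Cauchy–Schwarz inequality gives, for large $k$,
$$
L_k\ge\frac{\log\gamma_1}2\sum_{i=0}^J\Big(\frac98\Big)^i\max\{N_i-1,0\}^2\ge\frac{\log\gamma_1}{18}(k-2J-1)^2.
$$
This proves (3.13).

In case (i), $\log(\sigma_j/\hat\sigma)\ge j\log\gamma_1-J\log(\gamma_1/\gamma_0)$ for $j<k$. Summation gives $L_k\ge\frac12k^2\log\gamma_1-O(k\log k)$.

In case (ii), $a=0$ at every point, so $d_k=O(e_k)$. Hence $h_{k+1}=O(e_k^2)$ and $e_{k+1}=O(e_k)$. By (3.7), $e_{k+2}=O(\gamma_2^ke_k^2)$. Thus $l_k=\log(1/e_k)$ satisfies $l_{k+2}\ge2l_k-Ck$ for some $C$ and all $k\ge1$. The numbers $l_k'=l_k-C(k+2)$ are eventually positive by (3.13), and $l'_{k+2}\ge2l'_k$. This proves (ii). ∎

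The next theorem covers runs that start far away and arrive with an arbitrary filter. As in [8], an auxiliary function is used to get past the old entries.

**Theorem 3.2.** *Suppose that Assumptions L hold, that $x_k\to\bar x$, and that*
$$
\log\sigma_k=o\big(\log(1/\mathrm{Res}_k)\big)\qquad(k\to\infty). \tag{3.14}
$$
*Then the conclusions of Theorem 3.1 hold from some iteration on, for any restoration procedure.*

*Proof.* Since $E_k=O(\mathrm{Res}_k)$, all iterations $k\ge K_1$ are admissible if $K_1$ is large. Put $\Gamma_1=8/\kappa_B$.

We first show that, for large $K_1$, no iterate $x_k$ with $k\ge K_1$ and $\epsilon_0h_k\le e_k^2\le\Gamma_1h_k$ is stored. At such an iterate,
$$
h(x_k+\alpha d_k)\le(1-\alpha)h_k+O(\alpha^2h_k)\le h_k
$$
for all $\alpha$ up to a constant $\bar\alpha\in(0,1]$. Apply Lemma 3.5 with $\Gamma=1/\epsilon_0$ and $\alpha_0=\omega_1\bar\alpha$. Every $\alpha\in[\alpha_0,\bar\alpha]$ satisfies (2.5) and (2.6) and increases neither $h$ nor $\ell$, so it is acceptable. The line search therefore ends with a step size of at least $\alpha_0$. This step size satisfies (2.5), and $x_k$ is not stored.

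Since $0<V_k\to0$, there are arbitrarily large $K$ with $V_K\le V_j$ for all $K_1\le j\le K$. We verify (3.12) for a large such $K$. Clearly $V_K<h_{\max}$. Let $x_j$ be a stored iterate with $j<K$.

- If $j<K_1$, then $h_j>0$, so $V_K<(1-\gamma_h)h_j$ for large $K$.
- If $j\ge K_1$ and $e_j^2<\epsilon_0h_j$, then $V_K\le V_j<(1-\gamma_h)h_j$ by (3.11).
- If $j\ge K_1$ and $e_j^2>\Gamma_1h_j$, then $V_j=O(e_j^2)$. For large $K_1$, (3.1) gives $\ell_j-\gamma_\ell h_j\ge f_*+\frac14\kappa_Be_j^2>f_*+V_j^{3/2}\ge f_*+V_K^{3/2}$.

Hence Lemma 3.7 applies, and the proof of Theorem 3.1 can be started at iteration $K$. ∎

Condition (3.14) is also necessary for these conclusions. Once restoration has ceased, $\log\sigma_k=O(k)$, and (3.13) then implies (3.14).

## 4. Sharpness results

### 4.1. A matching lower bound

For $y\in S$, define a quadratic map of $T_yS$ into itself by
$$
\Phi_y(z)=\Pi_y\nabla\lambda(y)\,\nabla^2c(y)[z,z].
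$$
Given $\nu>0$, call a point $x\notin S$ *$\nu$-flat* if $\|a\|\ge\nu h$ and $e^{8/7}\le h$. At such a point, put $z=a/\|a\|$. Constants may now depend on $\nu$.

**Lemma 4.1.** *Suppose that Assumptions L hold. In an admissible iteration at a $\nu$-flat point close enough to $\bar x$, we have $m(1)>0$, $y^+-y=O(h^{1/2})$, and*
$$
c^+=\frac{\|a\|}{2\sigma}\Big(\nabla^2c(y)[z,z]+O(h^{1/4})\Big),\qquad a^+=\frac{\|a\|}{2\sigma}\Big(\Phi_y(z)+O(h^{1/4})\Big). \tag{4.1}
$$
*If also $\|\Phi_y(z)\|\ge2(\kappa_c+1)\nu$, then $x^+$ is $\nu$-flat and $h^+\asymp h/\sigma$.*

*Proof.* Put $s=\sqrt{\|a\|/\sigma}$. Since $\sigma\le h^{-1/8}$ and $e\le h^{7/8}$,
$$
\sqrt\nu\,h^{9/16}\le s=O(h^{1/2}),\qquad e/s=O(h^{5/16}).
$$
Divide the first equation of (3.4) by $\sigma s^2=\|a\|$ and use $\|t\|=\|t^0\|+O(e)=O(s)$. This gives
$$
\|t^0/s\|\,(t^0/s)=-z+O(e/s),
$$
and hence $t^0=-sz+O(e)$. Now $\sigma s^3=\|a\|s\ge\nu^{3/2}h^{25/16}$, whereas $e^2\le h^{28/16}$. So (3.9) gives $m(1)>0$.

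By (3.6), $c^+=\frac12s^2\big(\nabla^2c(y)[z,z]+O(e/s+s)\big)$, which yields the first part of (4.1). Since $E\le2h$, we have $e^+=O(h)$ and $\|y^+-y\|\le e^++\|d\|+e=O(h^{1/2})$. The map $y\mapsto\Pi_y\nabla\lambda(y)$ is Lipschitz, so the second part follows.

Under the additional hypothesis, (4.1) gives
$$
\nu h^+\le\nu(\kappa_c+1)\frac{\|a\|}{2\sigma}\le\|a^+\|=O(h^+).
$$
Thus $\|a^+\|\ge\nu h^+$ and $h^+\asymp h/\sigma\ge h^{9/8}$. Since $(e^+)^{8/7}=O(h^{8/7})$ and $8/7>9/8$, the point $x^+$ is $\nu$-flat. ∎

Our main example is the eigenspace problem
$$
\min_{X\in\mathbb R^{N\times3}}\ \tfrac12\operatorname{tr}(X^TMX)\quad\text{subject to}\quad\tfrac12(X^TX-I)=0. \tag{4.2}
$$
Here $N\ge4$, and $M$ is symmetric with eigenvalues $\xi_1<\xi_2<\xi_3<\xi_4\le\dots\le\xi_N$. The constraint takes values in the six-dimensional space of symmetric $3\times3$ matrices.

Let the columns of $U$ be unit eigenvectors for $\xi_1,\xi_2,\xi_3$, and let $D=\operatorname{diag}(\xi_1,\xi_2,\xi_3)$. The global minimizers are the matrices $UR$ with $R$ orthogonal. For $w\in\mathbb R^3$, let $\hat w$ be the matrix of the map $r\mapsto w\times r$. Write $[F,G]=FG-GF$.

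**Lemma 4.2.** *Problem (4.2) satisfies (L1) and (L2) at every $X=UR$, with $\sigma_*=(\xi_3-\xi_1)/(2\sqrt2)$. The space $T_XS$ consists of the matrices $U\hat wR$, and $\Phi_X(U\hat wR)=U\widehat{\varphi(w)}R$, where*
$$
\varphi(w)=\big((\xi_2-\xi_3)w_2w_3,\ (\xi_3-\xi_1)w_3w_1,\ (\xi_1-\xi_2)w_1w_2\big).
$$
*Consequently,*
$$
\varphi(\varphi(w))=(\xi_1-\xi_2)(\xi_2-\xi_3)(\xi_3-\xi_1)\,w_1w_2w_3\;w. \tag{4.3}
$$

*Proof.* At a feasible $X$, the Jacobian maps $Z$ to the symmetric part of $X^TZ$, and its adjoint maps $C$ to $XC$. Hence $AA^T=I$ and $\lambda(X)=\Lambda:=X^TMX$. Also $\nabla^2c[Z,Z]=Z^TZ$.

Let $X=UR$, so that $\Lambda=R^TDR$. The elements of $\ker A$ are $Z=X\Omega+Y$ with $\Omega^T=-\Omega$ and $X^TY=0$. They belong to $T_XS$ exactly when $Y=0$. Since $\Omega^T\Omega=\Omega\Omega^T$,
$$
\langle Z,WZ\rangle=\operatorname{tr}(Y^TMY)-\operatorname{tr}(\Lambda Y^TY)\ge(\xi_4-\xi_3)\|Y\|^2.
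$$
This proves (L2).

The derivative of $\lambda$ along $X\Omega$ is $[\Lambda,\Omega]$. Taking adjoints gives, for symmetric $C$,
$$
\Pi_X\nabla\lambda(X)\,(R^TCR)=U[D,C]R. \tag{4.4}
$$
This map has norm $\xi_3-\xi_1$. For $Z=U\hat wR$ we have $\|Z\|^2=2\|w\|^2$ and $Z^TZ=R^T(\|w\|^2I-ww^T)R$, so $\kappa_c=1/\sqrt2$. Finally,
$$
[D,\|w\|^2I-ww^T]=w(Dw)^T-(Dw)w^T=\widehat{(Dw)\times w},
$$
and $(Dw)\times w=\varphi(w)$. Substitution gives (4.3). ∎

**Theorem 4.1.** *Suppose that Assumptions L hold, together with one of the following conditions:*

*(a) $\dim S\ge1$, and $\Phi_{\bar x}(z)\ne0$ for every nonzero $z\in T_{\bar x}S$;*

*(b) the problem is (4.2), and $\bar x$ is any of its global minimizers.*

*Then there is a set of starting points, of Lebesgue density one at $\bar x$, from which every run of Algorithm 2.1 is infinite and satisfies*
$$
\gamma_1\sigma_k<\sigma_{k+1}\le\gamma_2\sigma_k,\qquad h_{k+1}\asymp h_k/\sigma_k\qquad\text{for all }k. \tag{4.5}
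$$
*Consequently,*
$$
\tfrac12k^2\log\gamma_1-O(k)\ \le\ \log(1/\mathrm{Res}_k)\ \le\ \tfrac12k^2\log\gamma_2+O(k), \tag{4.6}
$$
*and reaching $\mathrm{Res}_k\le\varepsilon$ takes $\Theta(\sqrt{\log(1/\varepsilon)})$ iterations. The implied constants may depend on the starting point.*

*Proof.* Let $T=\Pi_{\bar x}\nabla\lambda(\bar x)A(\bar x)$, and let $\mathcal Q$ be a compact set of unit vectors $q$ with $Tq\ne0$. For $x_0=\bar x+rq$,
$$
a_0=rTq+O(r^2),\qquad h_0\asymp r,\qquad e_0\le r,
$$
uniformly in $q\in\mathcal Q$. Thus $x_0$ is $\nu$-flat for all small $\nu$ and $r>0$. By Lemma 3.7, all iterations are admissible and take unit steps. The iterates stay within $O(r^{1/2})$ of $\bar x$, and
$$
\sum_kh_k^{1/4}\le\sum_kE_k^{1/4}=O(r^{1/4}). \tag{4.7}
$$
We show that $\|\Phi_{y_k}(z_k)\|\ge2(\kappa_c+1)\nu$ for all $k$ if first $\nu$ and then $r$ is chosen small. By Lemma 4.1, every iterate is then $\nu$-flat, $m_k(1)>0$, and (4.5) holds.

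**Case (a).** By compactness, $\|\Phi_y(z)\|$ is bounded away from zero for $y\in S$ near $\bar x$ and unit $z\in T_yS$. This gives the required bound. Also $T\ne0$, because $A(\bar x)$ is surjective and $\Phi_{\bar x}\ne0$. Hence $\mathcal Q$ only has to avoid a proper subspace.

**Case (b).** Let $\mathcal O$ be the set of unit vectors in $\mathbb R^3$ with no zero component. The map $\psi=\varphi/\|\varphi\|$ sends $\mathcal O$ smoothly into itself. By (4.3), $\psi(\psi(w))=\pm w$.

Write $\bar x=U\bar R$. By (4.4), $Tq=U[D,C]\bar R$, where $C$ is the symmetric part of $U^Tq\bar R^T$. Let $\mathcal Q$ avoid the three hyperplanes on which an off-diagonal entry of $C$ vanishes. Then $Tq$ is a positive multiple of $U\widehat{w(q)}\bar R$ for some $w(q)\in\mathcal O$. Choose a compact neighbourhood $\mathcal K\subset\mathcal O$ of
$$
\{\pm w(q),\ \pm\psi(w(q)):q\in\mathcal Q\}.
$$
On $\mathcal K$, the map $\psi$ is Lipschitz and $\|\varphi\|$ is bounded away from zero.

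Write $y_k=UR_k$ and $z_k=U\widehat{w^{(k)}}R_k/\sqrt2$. For small $\nu$, the required bound holds whenever $w^{(k)}\in\mathcal K$. We have $w^{(0)}=w(q)+O(r)$. Suppose that $w^{(0)},\dots,w^{(k)}\in\mathcal K$. Then Lemma 4.1 applies in iterations $0,\dots,k$ and gives
$$
w^{(j+1)}=\psi(w^{(j)})+O(h_j^{1/4})\quad(j\le k),
$$
and therefore
$$
w^{(j+2)}=\pm w^{(j)}+O(h_j^{1/4}+h_{j+1}^{1/4})\quad(j<k).
$$
By (4.7), $w^{(k+1)}$ lies within $O(r^{1/4})$ of $\pm w(q)$ or $\pm\psi(w(q))$, uniformly in $k$. For small $r$ it belongs to $\mathcal K$, which closes the induction.

In both cases, $\mathcal Q$ can be chosen to miss an arbitrarily small fraction of the unit sphere. This proves the density claim. From (4.5),
$$
\log(1/h_k)=\sum_{j<k}\log\sigma_j+O(k).
$$
Since $h_k\le\mathrm{Res}_k=O(h_{k-1})$, the bounds (4.6) follow. ∎

If the factors $\sigma_{k+1}/\sigma_k$ tend to $\gamma_1$, the last display shows that the constant in Theorem 3.1(i) is attained.

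The proof of $h_{k+1}\asymp h_k/\sigma_k$ uses only that $\sigma_{\min}\le\sigma_{k+1}\le\gamma_2\sigma_k$. If $\sigma_k$ were held fixed, the same starting points would therefore give only linear convergence.

### 4.2. The conditions on the parameters

The conditions on $\sigma_{\min}$ and $\varsigma$ in (L4) are needed for the acceptance statement of Theorem 3.1, except possibly in the cases of equality.

**Proposition 4.1.** *Let $H_k=W_k$ and $\bar x=0\in\mathbb R^2$, with coordinates $(p,q)$. Each problem below satisfies (L1) and (L2). For all small $r>0$, the unit step from the given starting point is rejected.*

*(i) $f=p(q-p^2)$, $c=q-p^2$, $x_0=(0,r)$, if $(1-\gamma_h)\sigma_0<\sigma_*=1$.*

*(ii) $f=\frac12p^2+pq-\frac12q^2$, $c=q$, $x_0=(0,r)$, if $\varsigma>2\omega$.*

*(iii) $f=\frac12\gamma_\ell p^2$, $c=q-p^2$, $x_0=(r,0)$, if $\varsigma<\omega$.*

*Proof.* In (i), $S$ is the feasible parabola. In (ii) and (iii), the origin is a nondegenerate minimizer.

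(i) We have $\lambda=p$ on $S$ and $\kappa_c=2$, so $\sigma_*=1$. Also $\ell=2pc^2/(1+4p^2)$ and $d_0=(-s,-r)$ with $s=\sqrt{r/\sigma_0}$. Thus $m_0(1)=\frac13rs-2r^2s>0$, and (2.5) fails. Since $h^+=r/\sigma_0>(1-\gamma_h)h_0$ and $\ell^+-\ell_0=O(r^2)$, condition (2.7) fails too.

(ii) Here $\ell=\frac12(p^2+q^2)$ and $d_0=(-r+O(r^2),-r)$. Hence $m_0(1)=-\frac12r^2+O(r^3)$ and $h_0=r$, so (2.5) holds. But $\ell^+-\ell_0=O(r^3)$, so (2.6) fails.

(iii) Here $h_0=r^2$ and $m_0(1)=O(r^2)$, so (2.5) fails. The first component of $d_0$ is $-r+O(r^2)$. Hence $h^+=(1+o(1))h_0$ and $\ell^+-\ell_0=-(\frac12+o(1))\gamma_\ell h_0$, so (2.7) fails. ∎

## 5. Conclusion and discussion

We have determined the local rate of LsFSARC at minimizers with quadratic growth. Under (L1)–(L4), the algorithm started near such a minimizer is free of the Maratos effect without second-order corrections. Its worst-case iteration count is $\Theta(\sqrt{\log(1/\varepsilon)})$, and this count is typical for the eigenspace problem (4.2). The slowdown requires a multiplier that varies along the solution set, since $O(\log\log(1/\varepsilon))$ iterations suffice when the multiplier is constant.

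Analyses of ARC usually show that $\sigma_k$ stays bounded. On the runs of Theorem 4.1, $\sigma_k$ diverges although every step is accepted, and this divergence is what makes the convergence superlinear.

Proposition 4.1 shows only that unit steps can be rejected when the conditions on $\sigma_{\min}$ and $\varsigma$ fail; we have not determined the eventual rate in that case. We also do not know whether (3.14) holds automatically for a convergent run with a suitable restoration procedure, and we have not treated inexact solutions of (2.4).

## References

[1] Y. Pei, J. Wang, S. Song, Q. Gao and D. Zhu, A line search filter sequential adaptive cubic regularisation algorithm for nonlinearly constrained optimization, arXiv:2409.04784, 2024.

[2] Yu. Nesterov and B.T. Polyak, Cubic regularization of Newton method and its global performance, *Math. Program.*, 108 (2006), 177–205.

[3] C. Cartis, N.I.M. Gould and Ph.L. Toint, Adaptive cubic regularisation methods for unconstrained optimization. Part I, *Math. Program.*, 127 (2011), 245–295.

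[4] M.-C. Yue, Z. Zhou and A.M.-C. So, On the quadratic convergence of the cubic regularization method under a local error bound condition, *SIAM J. Optim.*, 29 (2019), 904–932.

[5] Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions, arXiv:2303.00096, 2023.

[6] R. Fletcher and S. Leyffer, Nonlinear programming without a penalty function, *Math. Program.*, 91 (2002), 239–269.

[7] A. Wächter and L.T. Biegler, Line search filter methods for nonlinear programming: motivation and global convergence, *SIAM J. Optim.*, 16 (2005), 1–31.

[8] A. Wächter and L.T. Biegler, Line search filter methods for nonlinear programming: local convergence, *SIAM J. Optim.*, 16 (2005), 32–48.

[9] S. Ulbrich, On the superlinear local convergence of a filter-SQP method, *Math. Program.*, 100 (2004), 217–245.

[10] J. Nocedal and M.L. Overton, Projected Hessian updating algorithms for nonlinearly constrained optimization, *SIAM J. Numer. Anal.*, 22 (1985), 821–850.

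[11] R.H. Byrd, An example of irregular convergence in some constrained optimization methods that use the projected Hessian, *Math. Program.*, 32 (1985), 232–237.

[12] Y. Yuan, An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations, *Math. Program.*, 32 (1985), 224–231.

[13] X. Xiong, B. Gao and P.-A. Absil, A second-order method landing on the Stiefel manifold via Newton–Schulz iteration, arXiv:2605.02838, 2026.

[14] N. Dimou and M.J. O'Neill, A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization, arXiv:2604.02747, 2026.

[15] F. Goyens, A. Eftekhari and N. Boumal, Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian, arXiv:2204.01448, 2022.
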